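\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\PNP}{\ensuremath{\mathrm{P}=\mathrm{NP}}}
\newcommand{\lu}{\lambda^{\mathrm{u}}}
\newcommand{\up}[2]{\lceil #1\rceil_{#2}}
\newcommand{\dn}[2]{\lfloor #1\rfloor_{#2}}

\title{A $1/3$-Approximation Algorithm for the Concurrent\\
Two-Commodity Splittable Flow Problem\\ with Arbitrary Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum concurrent flows of two commodities in which commodity $i$
may use at most $k_i$ paths. Eisenschmidt and Haus gave a $1/4$-approximation
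for undirected graphs and demands with $d_1/d_2=k_1/k_2$. We give a polynomial
time $1/3$-approximation for all demands, in undirected and in directed graphs.
If one of $d_1/k_1$ and $d_2/k_2$ is an integer multiple of the other, the
algorithm uses a single chunk size for each commodity. For algorithms with this
kind of output the factor $1/3$ is best possible on these instances, unless
\PNP. Without any restriction on the output, no factor above $1/2$ is possible
unless \PNP. We also obtain a $(1/3-\varepsilon)$-approximation for the maximum
total flow.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the $k$-splittable flow problem of Baier, K\"ohler and
Skutella~\cite{BKS}, each commodity has to be routed along a bounded number of
paths. The problem is NP-hard already for one commodity, and in that case a
$1/2$-approximation is given in~\cite{BKS}. This paper is about two
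commodities.

Throughout, $G=(V,E)$ is an undirected or directed graph with nonnegative
integer capacities $u_e$. Commodity $i\in\{1,2\}$ has a source $s_i$, a sink
$t_i\ne s_i$ reachable from $s_i$, a demand $d_i$ and a path bound $k_i$. The
numbers $d_i$ and $k_i$ are positive integers and may be encoded in binary.
Paths are simple, and $x^+$ stands for $\max\{x,0\}$.

\begin{definition}[concurrent splittable flow]
A \emph{$(k_1,k_2)$-splittable flow} consists, for $i=1,2$, of $k_i$ paths from
$s_i$ to $t_i$ with \emph{chunk sizes} $f^i_1,\dots,f^i_{k_i}\ge0$, such that
the chunks on each edge $e$ add up to at most $u_e$. Paths may be repeated, and
repetitions are stored as multiplicities. The \emph{value} of the flow is
$\min_i \frac1{d_i}\sum_j f^i_j$. The maximum value is denoted by $\lambda^*$.
\end{definition}

\begin{definition}[uniformity]
A $(k_1,k_2)$-splittable flow is \emph{totally uniform} if all $k_1+k_2$ chunks
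are equal, \emph{bi-uniform} if within each commodity all chunks are equal, and
\emph{weakly bi-uniform} if within each commodity all nonzero chunks are equal.
The maximum value of a bi-uniform flow is denoted by $\lu$.
\end{definition}

We number the commodities so that
\[
  a:=\frac{d_1/k_1}{d_2/k_2}\ \ge\ 1 .
\]

Baier et al.~\cite{BKS} proved $\lu\ge\lambda^*/2$. Eisenschmidt and
Haus~\cite{EH} treated undirected graphs with $a=1$. They compute a totally
uniform flow of value at least $\lu/2$ and show that this factor is optimal
unless \PNP. Multiplying the two factors, they obtain a flow of value at least
$\lambda^*/4$. For other demands the factor $1/4$ can be reached by giving each
commodity half of every capacity and running the single-commodity algorithm
twice. We know of no better guarantee in general graphs. Other work on
splittable flows, such as \cite{KSS,Kol,KS,SS}, assumes a single source, and
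the rounding theorems in \cite{Kol,KS,SS} allow the capacities to be exceeded
by an amount proportional to the largest demand.

We show that the two losses of $1/2$ need not both be paid in full. Our main
result, Theorem~\ref{thm:main}, is a polynomial time algorithm that finds, for
every instance, a $(k_1,k_2)$-splittable flow of value at least
\[
  \max\{\lambda^*/3,\ \lu/2\}.
\]
The flow is totally uniform if $a=1$, so the result contains the
$1/2$-approximation of~\cite{EH} and raises its guarantee against $\lambda^*$
from $1/4$ to $1/3$. The flow is bi-uniform if $a$ is an integer, and weakly
bi-uniform unless $1.82<a<2$. These cases are treated in
Section~\ref{sec:uniform}. The remaining interval is handled in
Section~\ref{sec:general} with two chunk sizes for commodity~$1$.

We first establish limits on what can be achieved. They rest on the following
gap problem, which comes from the hardness proof of Chekuri and
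Khanna~\cite{CK} for vector scheduling. We repeat their argument in the form we
need.

\begin{lemma}\label{lem:colour}
Fix integers $B>k\ge1$. Unless \PNP, no polynomial time algorithm can
distinguish the following two cases for a graph $\Gamma$ on $n$ vertices and an
integer $M$ with $k\le M\le n$:
\begin{itemize}
\item[(Y)] $\Gamma$ has a proper colouring with $M$ colours;
\item[(N)] every assignment of $M$ colours to the vertices of $\Gamma$ has a
monochromatic $B$-clique.
\end{itemize}
\end{lemma}

\begin{proof}
Given such an algorithm and a graph with $n\ge k$, let $M\ge k$ be the least
number for which the answer is (Y). Then $M\le k\chi(\Gamma)$. Since (N) does
not hold, the vertices split into $M$ sets without a $B$-clique. By Ramsey's
theorem, any $r$ vertices without a $B$-clique contain an independent set of
size $\lfloor r^{1/B}\rfloor$. Removing such sets repeatedly colours each of the
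$M$ sets with $O(n^{1-1/B})$ colours. Hence $M$ determines $\chi(\Gamma)$ within
a factor $O(n^{1-1/B})$. Zuckerman~\cite{Z} proved that approximating the
chromatic number within $n^{1-\eta}$ is NP-hard for every $\eta>0$.
\end{proof}

We turn $(\Gamma,M)$ into an undirected network $G_0$. Let the vertices of
$\Gamma$ be $1,\dots,n$ and put $N=2nM$. Number the pairs $(Q,\gamma)$ of a
$B$-clique and a colour by $1,\dots,\tau$. We may assume $\tau\ge1$, because
otherwise (N) fails. Each vertex of $G_0$ has a \emph{level} in
$\{0,\dots,\tau\}$.

Level $0$ contains vertices $s_1=p_0,p_1,\dots,p_n=t_1$. For each vertex $v$ of
$\Gamma$ and each colour $\gamma$ there is a \emph{track} $R_{v,\gamma}$, which
is a path from $p_{v-1}$ to $p_v$ with new inner vertices and edges of capacity
$2$. The track climbs from level $0$ to level $\tau$ and descends again, one
level per edge. Whenever the $j$th pair has colour $\gamma$ and its clique
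contains $v$, the track makes $N$ extra steps back and forth between levels
$j-1$ and $j$. The track edges between these two levels form \emph{layer} $j$.
Every layer has $2nM+BN=(B+1)N$ edges.

Finally, level $j$ contains a hub $z_j$, and we set $s_2=z_0$ and
$t_2=z_\tau$. For every track edge, each of its ends is joined to the hub of
its level by two new parallel edges of capacity $1$. Put $D=2(B-k)N$.

\begin{lemma}\label{lem:gadget}
In case (Y), the network $G_0$ carries $k$ chunks of size $2$ of commodity $1$
together with $D$ chunks of size $1$ of commodity $2$. In case (N), if
commodity $1$ has a chunk of size $x>1$ in $G_0$, then some layer has at most
$2(B+1)N-BNx$ capacity left for commodity $2$.
\end{lemma}

\begin{proof}
An $s_1$--$t_1$-path of track edges chooses one track for each $v$. Such paths
therefore correspond to assignments of colours.

In case (Y), take $k$ distinct cyclic shifts of a proper colouring. They give
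$k$ edge-disjoint paths. For each pair $(Q,\gamma)$, each of these paths uses at
most one of the $B$ tracks $R_{v,\gamma}$ with $v\in Q$. Hence at least $(B-k)N$
edges of each layer are unused. An unused edge of layer $j$, together with its
four hub edges, carries two units from $z_{j-1}$ to $z_j$. This gives an
integral $s_2$--$t_2$-flow of value $D$.

In case (N), a chunk of size $x>1$ can use only track edges. Its colour
assignment has a $B$-clique $Q$ of a single colour $\gamma$, so its path has at
least $BN$ edges in the layer of $(Q,\gamma)$.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\varepsilon>0$. Unless \PNP, no polynomial time algorithm for undirected
graphs
\begin{itemize}
\item[(i)] always finds a $(k_1,k_2)$-splittable flow of value at least
$(1/2+\varepsilon)\lambda^*$, even if $k_1=1$ and all capacities are $1$ or $2$;
\item[(ii)] always finds a weakly bi-uniform flow of value at least
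$(1/3+\varepsilon)\lambda^*$, even if $a$ is an integer.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Use $G_0$ with $k=k_1=1$, $d_1=2$ and $k_2=d_2=D$. In case (Y) we have
$\lambda^*\ge1$. In case (N), a flow of value $\lambda>1/2$ has a chunk of
commodity $1$ of size at least $2\lambda>1$. Every layer separates $s_2$ from
$t_2$, so Lemma~\ref{lem:gadget} gives
$2(B-1)N\lambda\le2(B+1)N-2BN\lambda$. Thus $\lambda^*\le(B+1)/(2B-1)$, which is
less than $1/2+\varepsilon$ for large $B$. Now apply Lemma~\ref{lem:colour}.

(ii) Choose $k$ with $1/(3k)<\varepsilon$ and let $B=k^2+3k$. Add to $G_0$ one
edge $s_1t_1$ of capacity $k$ and $kD$ parallel edges $s_2t_2$ of capacity
$1/(2k)$. Set
\[
 k_1=k+1,\qquad d_1=3k,\qquad k_2=(k+1)D,\qquad d_2=3D/2 .
\]
Then $a=2k$. Multiplying all capacities and demands by $2k$ makes the data
integral; we argue with the unscaled numbers. In case (Y), the flow of
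Lemma~\ref{lem:gadget} and one chunk on each new edge show $\lambda^*\ge1$.

In case (N), suppose that a weakly bi-uniform flow has value
$\lambda>(k+1)/(3k)$. Its nonzero chunks are larger than $1$ for commodity $1$
and larger than $1/(2k)$ for commodity $2$. Commodity $1$ sends more than $k$
units, so one of its nonzero chunks runs in $G_0$. Commodity $2$ cannot use the
new edges $s_2t_2$, so all of it crosses every layer. Lemma~\ref{lem:gadget}
gives $3\lambda(B-k)N\le(B+2)N$, that is,
\[
 \lambda\le\frac{B+2}{3(B-k)}=\frac{k+1}{3k}.
\]
This is a contradiction. An algorithm as in (ii) would therefore distinguish
(Y) from (N).
\end{proof}

The barrier in (ii) is computational, since a bi-uniform flow of value
$\lambda^*/2$ always exists. It matches our algorithm on the class of instances
with integer $a$; we do not claim it for the single value $a=1$. For
unrestricted chunk sizes the best possible factor lies between $1/3$ and $1/2$,
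and we do not determine it.

\section{Bi-uniform and weakly bi-uniform splittable flows}
\label{sec:uniform}

A \emph{test} is a polynomial time procedure that takes an instance and a
rational number $\lambda>0$, and either returns a $(k_1,k_2)$-splittable flow of
value at least $\lambda/3$ or fails. It must not fail if $\lambda\le\lambda^*$.
By a standard search it suffices to construct a test.

\begin{lemma}\label{lem:search}
With polynomially many calls to a test one finds a flow of value at least
$\lambda^*/3$. This flow is zero or an output of the test.
\end{lemma}

\begin{proof}
Fix the paths of an optimal flow. Then $\lambda^*$ is the optimum of a linear
program with $|E|$ capacity constraints and the two equations
$\sum_jf^i_j=\lambda d_i$. Outside the column of $\lambda$ all coefficients are
$0$ or $1$. By Cramer's rule, $\lambda^*$ is rational with denominator at most
$q=(|E|+2)!\max\{d_1,d_2\}$.

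Start with $\ell=0$ and $r=1+\sum_eu_e$. Test the midpoint of $[\ell,r]$, and
let it replace $\ell$ on success and $r$ on failure. At all times we have
$r>\lambda^*$ and know a flow of value at least $\ell/3$. Stop when
$r-\ell<1/q^2$. If $\lambda^*>\ell$, then $\lambda^*$ is the only number in
$(\ell,r)$ with denominator at most $q$. We find this number, if there is one,
by continued fractions \cite[Chapter~6]{Sch}, test it, and return the best flow
seen.
\end{proof}

From now on $\lambda$ is fixed, and we measure flows and capacities in units of
$\lambda d_2/(3k_2)$. The test has to route $ak_1$ units of commodity $1$ and
$k_2$ units of commodity $2$. If $\lambda\le\lambda^*$, scaling down each
commodity of an optimal flow gives a \emph{reference flow} with
\begin{equation}\label{eq:ref}
 \sum_{j=1}^{k_1}f^1_j=3ak_1,\qquad \sum_{j=1}^{k_2}f^2_j=3k_2 .
\end{equation}
The reference flow appears only in the analysis.

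Our tests solve a linear program for both commodities together and then round
each flow separately. Write $\up{x}{c}=c\lceil x/c\rceil$ and
$\dn{x}{c}=c\lfloor x/c\rfloor$. For a flow $h$, let $|h|$ be its value and
$h(e)$ its load on $e$, counting both directions of an undirected edge. The
rounding step is the usual integrality of maximum flows.

\begin{lemma}\label{lem:round}
Given an $s$--$t$-flow $h$ and a rational $c>0$, one can route
$\lceil |h|/c\rceil$ chunks of size $c$ from $s$ to $t$ in polynomial time, with
load at most $\up{h(e)}{c}$ on each edge $e$.
\end{lemma}

\begin{proof}
The integer capacities $\lceil h(e)/c\rceil$ admit a flow of value $|h|/c$, and
hence an integral flow of value $\lceil|h|/c\rceil$. Decompose it into at most
$|E|$ paths with integer multiplicities, and scale by $c$.
\end{proof}

For $a=1$ the idea is simple. Replace each reference chunk $f$ by $(f-2)^+$. At
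least a third of each commodity remains, and every edge that is still used has
two units of free capacity. These two units pay for rounding both commodities
to chunks of size $1$. For $a>1$ the rounding costs up to $a+1$ units on an
edge, and the chunks of commodity $2$ may be too small to pay for this. We
therefore let commodity $2$ use at most half of any edge, and we adapt its
chunk size to the instance.

For a chunk size $c\in[1,a]$ put
\[
 H_c(u)=\begin{cases}
 0 & \text{if } u<c,\\
 u/2 & \text{if } c\le u\le2a,\\
 \min\{u/2,\ \dn{u-a}{c}\} & \text{if } u>2a .
 \end{cases}
\]
The linear program $L(c)$ asks for an $s_1$--$t_1$-flow $h_1$ of value $ak_1$
and an $s_2$--$t_2$-flow $h_2$ of value $k_2$ such that, for every edge $e$,
\begin{equation}\label{eq:Lc}
 \begin{array}{ll}
 h_1(e)=0,\quad h_2(e)\le H_c(u_e) &\quad\text{if } u_e\le2a,\\[2mm]
 \dfrac{h_1(e)}{u_e-2a}+\dfrac{h_2(e)}{H_c(u_e)}\le1 &\quad\text{if } u_e>2a .
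 \end{array}
\end{equation}
In the second line $H_c(u_e)\ge c>0$.

\begin{lemma}\label{lem:safe}
A solution of $L(c)$ can be turned in polynomial time into a weakly bi-uniform
flow of value at least $\lambda/3$. This flow is bi-uniform if $c=1$, and
totally uniform if $a=1$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:round} rounds $h_1$ to $k_1$ chunks of size $a$, and $h_2$ to
$\lceil k_2/c\rceil\le k_2$ chunks of size $c$. Fix an edge and drop it from the
notation. We have to show $\up{h_1}{a}+\up{h_2}{c}\le u$. We use the two bounds
\[
 \up{x}{c}\le x+c,\qquad \up{x}{c}\le\max\{c,2x\}.
\]
If $u<c$, both loads are zero. If $c\le u\le2a$, then $h_1=0$ and the second
bound suffices. If $u>2a$ and $h_1\le a$, the rounded load is at most
$a+\dn{u-a}{c}\le u$.

Otherwise $ja<h_1\le(j+1)a$ for an integer $j\ge1$. Put $z=u-2a$ and
$w=z-ja>0$. Commodity $1$ leaves at least $u-(j+1)a=w+a$ units free. Since
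$z\ge w+a$, the constraint~\eqref{eq:Lc} gives
\[
 h_2\le\frac wz\cdot\frac u2=\frac w2+\frac{wa}z\le\frac w2+\frac{wa}{w+a}.
\]
For $w\ge a$ this is at most $w$, and the first bound yields
$\up{h_2}{c}\le w+a$. For $w<a$ it is at most $(w+a)/2$, and the second bound
yields the same.
\end{proof}

To show that some $L(c)$ is feasible we change the chunk sizes of the reference
flow. The functions used for this are analogues of the dual feasible functions
of bin packing~\cite{FS}.

\begin{definition}[admissible function]
A function $\varphi:\R_{\ge0}\to\R_{\ge0}$ is \emph{$c$-admissible} if
$\sum_l\varphi(f_l)\le H_c(u)$ for every $u\ge0$ and every finite family of
numbers $f_l\ge0$ with $\sum_lf_l\le u$.
\end{definition}

\begin{lemma}\label{lem:feasible}
Let $\lambda\le\lambda^*$. Suppose that there are a random variable $c$ with
values in $[1,a]$ and $c$-admissible functions $\varphi_c$ such that
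\begin{equation}\label{eq:line}
 \Ex\,\varphi_c(f)\ge\frac{f-1}2\qquad\text{for all } f\ge1 .
\end{equation}
Then $L(c)$ is feasible for one of the values taken by $c$.
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:line} holds trivially for $f<1$. By~\eqref{eq:ref}, the
expectation of $\sum_j\varphi_c(f^2_j)$ is at least $(3k_2-k_2)/2=k_2$. Fix a
value $c$ for which this sum is at least $k_2$. Replace each reference chunk $f$
by $(f-2a)^+$ in commodity $1$ and by $\varphi_c(f)$ in commodity $2$. This
gives flows with $|h_1|\ge ak_1$ and $|h_2|\ge k_2$.

If $h_1(e)=0$, then \eqref{eq:Lc} holds on $e$ by admissibility. Otherwise
$z=u_e-2a>0$. Let $y$ be the reference load of commodity $2$ on $e$. Some chunk
of commodity $1$ on $e$ has lost $2a$, so $h_1(e)\le z-y$. Admissibility gives
$h_2(e)\le H_c(y)\le y/2$. Also $H_c(u_e)\ge z/2$, because
$\dn{u_e-a}{c}\ge z$. The left-hand side of~\eqref{eq:Lc} is thus at most
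$(z-y)/z+y/z=1$. Scaling the two flows down to the required values preserves
the constraints.
\end{proof}

Admissibility has to be checked only for capacities close to $2a$. Let $u>2a$
and $j=\lfloor(u-a)/c\rfloor$, so that $j\ge\lfloor a/c\rfloor$ and
$u<a+(j+1)c$. If $j\ge a/c+1$, then $u<2jc$. Hence
\begin{equation}\label{eq:half}
 H_c(u)=u/2\qquad\text{whenever }\lfloor(u-a)/c\rfloor\ge a/c+1 ,
\end{equation}
and we obtain the following criterion.

\begin{observation}\label{obs}
A nonnegative function $\varphi$ is $c$-admissible if
\begin{itemize}
\item[(A)] $\varphi(f)=0$ for $f<c$, and $\varphi(f)\le f/2$ for all $f$; and
\item[(B)] for each integer $j$ with $\lfloor a/c\rfloor\le j<a/c+1$, the
inequality $\sum_lf_l<a+(j+1)c$ implies $\sum_l\varphi(f_l)\le jc$.
\end{itemize}
\end{observation}

\begin{example}\label{ex:integer}
Let $a$ be an integer, $c=1$ and $\varphi(f)=(f-1)^+/2$. Condition (A) is clear.
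In (B) only $j=a$ occurs, and $\sum_lf_l<2a+1$ implies
$\sum_l\varphi(f_l)\le a$. So $L(1)$ is feasible whenever $\lambda\le\lambda^*$.
\end{example}

For other values of $a$ we mix several chunk sizes. Two suffice if $a>2$.

\begin{lemma}\label{lem:large}
Let $\lambda\le\lambda^*$ and $a>2$. Then $L(1)$ or $L(a/\lfloor a\rfloor)$ is
feasible.
\end{lemma}

\begin{proof}
Put $m=\lfloor a\rfloor\ge2$, $g=a/m$ and $T=a+m+1$. Then
\[
 2a<T\le2a+g,\qquad g(a+1)\le2a,
\]
where the last inequality follows from $a+1<m+2\le2m$. In particular $g<2$.
Define
\[
 \varphi_1(f)=\begin{cases}
 0&\text{if } f<1,\\ mf/T&\text{if } 1\le f<T,\\ H_1(f)&\text{if } f\ge T,
 \end{cases}
 \qquad
 \varphi_g(f)=\begin{cases}
 \min\bigl\{a,\ \bigl(\tfrac{a+1}{T}f-1\bigr)^+\bigr\}&\text{if } f<2a+g,\\
 f/2&\text{if } f\ge2a+g .
 \end{cases}
\]

The function $\varphi_1$ satisfies (A) because $T>2m$. In (B) we have
$j\in\{m,m+1\}$. If $\sum_lf_l<T$, then $\sum_l\varphi_1(f_l)\le m$. Now let
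$\sum_lf_l<T+1$. If some $f_l\ge T$, all other terms are below $1$, and the sum
of the function values is $H_1(f_l)\le m+1$. Otherwise this sum is at most
$m(T+1)/T\le m+1$. So $\varphi_1$ is $1$-admissible.

The function $\varphi_g$ vanishes below $g$, since $g(a+1)<T$. We have
$\varphi_g(f)\le af/T\le f/2$ for $f<T$, and $a\le f/2$ for $f\ge T$. This gives
(A). In (B) only $j=m$ occurs, so let $\sum_lf_l<2a+g$. If at most one term has
a positive function value, the sum of these values is at most $a=mg$. Otherwise
it is at most
\[
 \frac{(a+1)(2a+g)}T-2\le\frac{2a(a+1)+2a}{2a}-2=a .
\]
So $\varphi_g$ is $g$-admissible.

We claim $\varphi_1(f)+\varphi_g(f)\ge f-1$. For $1\le f<T$ this follows from
$m+(a+1)=T$. For $f\ge T$ we have $\varphi_1(f)\ge\min\{f/2,\,f-a-1\}$. If
$T\le f<2a+g$, this minimum is $f-a-1$, while $\varphi_g(f)=a$. If $f\ge2a+g$,
it is at least $f/2-1$, while $\varphi_g(f)=f/2$. This proves the claim. Apply
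Lemma~\ref{lem:feasible} with $c$ uniformly distributed on $\{1,g\}$.
\end{proof}

For $a<2$ we use a continuous distribution.

\begin{lemma}\label{lem:small}
Let $\lambda\le\lambda^*$ and $1<a\le1.82$. Then $L(c)$ is feasible for some $c$
in
\[
 C=[1,a]\cap\Bigl(\{a\}\cup\bigcup_{e\in E}
 \Bigl\{u_e,\ \frac{u_e-a}2,\ \frac{u_e-a}3\Bigr\}\Bigr).
\]
\end{lemma}

\begin{proof}
For $c\in[1,a]$ we have $c\le a<2c$. Define
\[
 \varphi_c(f)=\begin{cases}
 \dfrac c3\,\bigl|\{r\in\{0,1,2\}: f\ge c+ra/2\}\bigr|&\text{if } f<a+2c,\\[2mm]
 H_c(f)&\text{if } f\ge a+2c .
 \end{cases}
\]

\emph{Admissibility.} Condition (A) follows from
$(r+1)c/3\le(r+2)c/4\le(c+ra/2)/2$ for $r=0,1,2$. In (B) we have $j\in\{1,2\}$.
Let $\sum_lf_l<a+(j+1)c$. If some $f_l\ge a+2c$, then $j=2$, all other terms are
below $c$, and $H_c(f_l)\le2c$. Otherwise write $\sum_l\varphi_c(f_l)=wc/3$
with an integer $w$, and let $n$ be the number of terms with a positive
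function value. If $w\ge3j+1$, then $n\ge j+1$ and
\[
 \sum_lf_l\ge nc+(w-n)\frac a2=w\frac a2+n\Bigl(c-\frac a2\Bigr)\ge ja+(j+1)c ,
\]
a contradiction. Hence $w\le3j$, as required.

\emph{The distribution.} Let $c$ have density $3/(2c)$ on $[1,a)$, and let $c=a$
with the remaining probability $1-\frac32\ln a$. This probability is positive
because $\ln1.82<0.6$. Put
\[
 \Delta=a-1-\tfrac34a\ln a .
\]
As a function of $a$, this is concave, zero at $a=1$, and greater than
$0.82-0.819$ at $a=1.82$. So $\Delta\ge0$, and
\[
 \mu:=\Ex\,c=\tfrac32(a-1)+a\bigl(1-\tfrac32\ln a\bigr)=\frac{a+1}2+2\Delta
 \ \ge\ \frac{a+1}2\ \ge\ \frac{3a}4 .
\]
We verify~\eqref{eq:line} on three ranges of $f$.

First let $1\le f<a+2$, and put $y=(f-1)/2\le\mu$. The function
$W(t)=\Ex[c\,\mathbf 1_{c\le t}]$ satisfies
$W(t)\ge\min\{\frac32(t-1)^+,\mu\}$. Using $a/4\le\mu/3$ we get
\[
 \Ex\,\varphi_c(f)=\frac13\sum_{r=0}^2W\Bigl(f-\frac{ra}2\Bigr)
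 \ge\sum_{r=0}^2\min\Bigl\{\Bigl(y-\frac{r\mu}3\Bigr)^+,\ \frac\mu3\Bigr\}=y .
\]

Next let $f=a+2t$ with $1\le t<a$. For $c>t$ we have $a+c\le f<a+2c$, so
$\varphi_c(f)=c$. For $c\le t$ we have
$\varphi_c(f)\ge\min\{f/2,2c\}\ge c+a/2$. Therefore
\[
 \Ex\,\varphi_c(f)-\frac{f-1}2\ \ge\ 2\Delta+\tfrac34a\ln t-(t-1).
\]
The right-hand side is concave in $t$. It equals $2\Delta$ at $t=1$ and $\Delta$
at $t=a$, so it is nonnegative in between.

Finally let $f\ge3a$. Then $\varphi_c(f)=H_c(f)$ for every $c$. If $f\ge a+3c$,
this is $f/2$ by~\eqref{eq:half}. Otherwise it is $\min\{f/2,2c\}$, and
$(f-1)/2<(a-1+3c)/2\le2c$.

\emph{The set $C$.} By Lemma~\ref{lem:feasible}, $L(c)$ is feasible for some
$c\in[1,a]$. Let $c'$ be the least element of $C$ with $c'\ge c$. It suffices to
show $H_{c'}(u_e)\ge H_c(u_e)$ for all $e$. For $u_e\le2a$ this holds because
$c\le u_e$ implies $c'\le u_e$. For $u_e>2a$ let
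$j=\min\{3,\lfloor(u_e-a)/c\rfloor\}$. The number $(u_e-a)/j$ is at least $c$,
and it lies in $C$ or exceeds $a$. Thus $jc'\le u_e-a$. If $j=3$, then
$H_{c'}(u_e)=u_e/2$ by~\eqref{eq:half}. Otherwise
$\dn{u_e-a}{c'}\ge jc'\ge\dn{u_e-a}{c}$.
\end{proof}

The comparison with the bi-uniform optimum is elementary. It uses the fact,
due to Baier et al.~\cite{BKS}, that the uniform problem for one commodity can
be solved exactly.

\begin{lemma}\label{lem:halving}
A bi-uniform flow of value at least $\lu/2$ can be computed in polynomial time.
If $a=1$, it can be chosen totally uniform.
\end{lemma}

\begin{proof}
Let $x_i$ be the largest $x$ such that $k_i$ chunks of size $x$ of commodity $i$
fit into $G$ on their own. Some edge is saturated, so $x_i=u_e/j$ for an edge
$e$ and an integer $1\le j\le k_i$. A given $x>0$ is checked by a maximum flow
computation with capacities $\lfloor u_e/x\rfloor$. A binary search over $j$ for
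each edge therefore finds $x_i$. With chunk sizes $x_1/2$ and $x_2/2$ the two
flows fit together, and their value is at least $\lu/2$. If $a=1$, lowering the
larger chunk size to the smaller one does not change the value.
\end{proof}

\begin{theorem}\label{thm:uniform}
If $a\notin(1.82,2)$, a weakly bi-uniform flow of value at least
$\max\{\lambda^*/3,\lu/2\}$ can be computed in polynomial time. The flow is
bi-uniform if $a$ is an integer, and totally uniform if $a=1$.
\end{theorem}

\begin{proof}
If $a$ is an integer, the test solves $L(1)$. Otherwise it solves the two
programs of Lemma~\ref{lem:large} or the at most $3|E|+1$ programs of
Lemma~\ref{lem:small}. Written in arc variables, all of them have polynomial
size. If one is feasible, the test rounds its solution by Lemma~\ref{lem:safe}.
By Example~\ref{ex:integer} and Lemmas~\ref{lem:large} and~\ref{lem:small}, this
happens whenever $\lambda\le\lambda^*$. Return the better of the flows from
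Lemmas~\ref{lem:search} and~\ref{lem:halving}.
\end{proof}

\section{Approximating concurrent flow for arbitrary demands}
\label{sec:general}

It remains to treat $1.82<a<2$. We keep the units of Section~\ref{sec:uniform}
and give commodity $2$ chunks of size $1$. The difficult edges have capacity
between $2a$ and $a+2$, where one chunk of size $a$ and two chunks of size $1$
just fail to fit. We show that commodity $1$ can either avoid these edges, or
cross them with slightly smaller chunks and make up the loss with larger chunks
elsewhere.

\begin{lemma}\label{lem:window}
There is a test for the instances with $1.82<a<2$.
\end{lemma}

\begin{proof}
Put $\delta=2-a<0.18$, $a'=2-2\delta$ and $a''=2+2\delta$. The test solves two
linear programs. Each asks for an $s_2$--$t_2$-flow $h_2$ of value $k_2$ with
\begin{equation}\label{eq:h2}
 h_2(e)\le(u_e-1)^+/2\qquad\text{for all } e\in E .
\end{equation}
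Program $P$ also asks for an $s_1$--$t_1$-flow $h_1$ of value $ak_1$ with
\[
 \begin{array}{ll}
 h_1(e)=0&\quad\text{if } u_e<a+2,\\
 h_1(e)\le a&\quad\text{if } a+2\le u_e<2a+1,\\
 h_1(e)+h_2(e)\le u_e-a-1&\quad\text{if } u_e\ge2a+1 .
 \end{array}
\]
Program $P'$ instead asks for two $s_1$--$t_1$-flows $h'$ and $h''$ with
$|h'|+|h''|\ge ak_1$, $|h''|\ge a''k_1/4$, and
\[
 \begin{array}{ll}
 h'(e)=h''(e)=0&\quad\text{if } u_e<2a,\\
 h'(e)\le a',\quad h''(e)=0&\quad\text{if } 2a\le u_e<5,\\
 h'(e)+h_2(e)\le u_e-3,\quad h''(e)=0&\quad\text{if } 5\le u_e<9,\\
 h'(e)+h''(e)+h_2(e)\le u_e-5&\quad\text{if } u_e\ge9 .
 \end{array}
\]

\emph{Rounding.} Apply Lemma~\ref{lem:round} with chunk sizes $1$, $a$, $a'$,
$a''$ for $h_2$, $h_1$, $h'$, $h''$, respectively. By~\eqref{eq:h2}, the rounded
load of commodity $2$ is at most $u_e$, and it is at most $2$ if $u_e<5$. Since
$2a+1<5$ and $a'+2=2a$, the capacities hold in the first two lines of each
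program. In the other lines, rounding adds at most $a+1$, $a'+1\le3$ and
$a'+a''+1=5$, respectively. So the capacities hold there too.

A solution of $P$ gives the required flow directly. A solution of $P'$ gives
chunks of commodity $1$ of total size at least $ak_1$, and at least $k_1/4$ of
them have size $a''$. If there are more than $k_1$ chunks, keep the $k_1$
largest. Their total size is at least $a'k_1+(a''-a')k_1/4=ak_1$.

\emph{Feasibility.} Let $\lambda\le\lambda^*$. We show that $P$ or $P'$ is
feasible. Obtain $h_2$ by replacing each reference chunk $f$ of commodity $2$ by
$(f-1)^+/2$. Then \eqref{eq:h2} holds and $|h_2|\ge k_2$. As before, flows with
too large a value are scaled down at the end.

Among the $k_1$ reference chunks of commodity $1$, let $\sigma$ be the fraction
of size at least $2a$, and $\pi$ the fraction of size at least $a+2=2a+\delta$.
By~\eqref{eq:ref},
\[
 X:=\frac1{k_1}\sum_j(f^1_j-a-2)^+\ \ge\
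 \frac1{k_1}\sum_j(f^1_j-2a)^+-\delta\sigma\ \ge\ a-\delta\sigma .
\]

Suppose first that $\pi\ge\delta\sigma$. Obtain $h_1$ by replacing each chunk
$f\ge a+2$ by $f-a-1$ and dropping the others. Then
$|h_1|=(X+\pi)k_1\ge ak_1$. If $h_1(e)>0$, then $u_e\ge a+2$ and
$h_1(e)+h_2(e)\le u_e-a-1$, which is less than $a$ when $u_e<2a+1$. If
$h_1(e)=0$ and $u_e\ge2a+1$, then $h_2(e)\le(u_e-1)/2\le u_e-a-1$. So $P$ is
feasible.

Suppose now that $\pi<\delta\sigma$. Along the path of each chunk $f\ge2a$ of
commodity $1$, send $5/4$ units in $h'$ and $(f-9)^+$ units in $h''$. Then
$|h'|=\frac54\sigma k_1$. Since $9-(a+2)=5+\delta$,
\[
 |h''|/k_1\ \ge\ X-(5+\delta)\pi\ \ge\ a-\delta(6+\delta)\sigma\ \ge\
 a-1.12\,\sigma .
\]
Hence $|h'|+|h''|\ge ak_1$ and $|h''|\ge0.7k_1\ge a''k_1/4$.

Clearly $h'(e)=0$ for $u_e<2a$, and $h''(e)=0$ for $u_e<9$. An edge with $u_e<5$
carries at most one chunk $f\ge2a$, so there $h'(e)\le5/4\le a'$. If $h''(e)>0$,
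some chunk on $e$ has lost $9-5/4>5$ and no chunk has grown, so the last line of
$P'$ holds. If $h''(e)=0$, each chunk $f$ on $e$ contributes at most
$(f-1)^+/2$, because $5/4\le(2a-1)/2$. Then $h'(e)+h_2(e)\le(u_e-1)^+/2$. This
is at most $u_e-3$ for $u_e\ge5$, and at most $u_e-5$ for $u_e\ge9$. So $P'$ is
feasible.
\end{proof}

\begin{theorem}\label{thm:main}
For every undirected or directed graph, all path bounds $k_1,k_2$ and all
demands $d_1,d_2$, a $(k_1,k_2)$-splittable flow of value at least
$\max\{\lambda^*/3,\lu/2\}$ can be computed in polynomial time. The flow is
weakly bi-uniform if $a\notin(1.82,2)$, bi-uniform if $a$ is an integer, and
totally uniform if $d_1/d_2=k_1/k_2$.
\end{theorem}

\begin{proof}
For $a\notin(1.82,2)$ this is Theorem~\ref{thm:uniform}. Otherwise apply
Lemma~\ref{lem:search} to the test of Lemma~\ref{lem:window}, and return the
better of this flow and the flow of Lemma~\ref{lem:halving}.
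\end{proof}

Because the demands are arbitrary, we can also approximate the maximum total
flow $\sum_i\sum_jf^i_j$.

\begin{corollary}
For every $\varepsilon>0$, a $(1/3-\varepsilon)$-approximation of the maximum
total $(k_1,k_2)$-splittable flow can be computed in time polynomial in the
input size and $1/\varepsilon$.
\end{corollary}

\begin{proof}
Let $J=\lceil1/\varepsilon\rceil$. Apply Theorem~\ref{thm:main} to all demands
$d_1,d_2\in\{1,\dots,J\}$. Also compute the maximum uniform flow of each
commodity alone, as in Lemma~\ref{lem:halving}. Return the flow with the largest
total.

Suppose that an optimal flow sends $F_i$ units of commodity $i$, with
$F=F_1+F_2>0$, and put $d_i=\lfloor JF_i/F\rfloor$. Then $d_1+d_2\ge J-1$. If
both $d_i$ are positive, then $\lambda^*\ge F/J$ for these demands, and we
obtain a total of at least $(1-1/J)F/3$. Otherwise one commodity sends at least
$(1-1/J)F$. By~\cite{BKS}, its maximum uniform flow on $k_i$ paths has at least
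half this value.
\end{proof}

\end{document}
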